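# A Short Convergence Proof for the Proximal Column Generation Method in Nonconvex Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Auslender's convergence theorem for the proximal extension of the column generation method (PECGM). The assumptions are the original ones: continuous data on a compact convex set, a conic constraint satisfying Slater's condition, and pricing errors tending to zero. All the convergence statements are read off from one inequality, valid at every iteration. Its error term tends to zero because, in a bounded set, new columns eventually come close to old ones.

*Keywords:* Conic optimization, column generation, proximal method, duality gap, lack of convexity

## 1. Introduction

Let $f:Q\to\mathbb R$ and $F:Q\to\mathbb R^m$ be continuous on a nonempty compact set $Q\subset\mathbb R^n$. Let $K\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior, and put $K_*=\{u\mid\langle u,v\rangle\ge0\ \ \forall v\in K\}$. We study the problem

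$$(P)\qquad v_P=\min\{f(x)\mid x\in C\},\qquad C=\{x\in Q\mid -F(x)\in K\},$$

together with its Lagrangian dual

$$(D)\qquad v_D=\sup\{\theta(u)\mid u\in K_*\},$$

where $L(x,u)=f(x)+\langle u,F(x)\rangle$ and $\theta(u)=\min_{x\in Q}L(x,u)$.

For $K=\mathbb R^m_+$, Magnanti, Shapiro and Wagner [7] showed that the column generation method of Dantzig and Wolfe [4] solves $(D)$ even for nonconvex data. Auslender [2] passed to general cones and allowed a proximal term and an error in the pricing step. His main result, [2, Theorem 3.3], describes the limit points of the resulting algorithm when $Q$ is convex and Slater's condition holds. In particular, it bounds the objective value and the constraint violation of the primal limit points in terms of the lack of convexity of Aubin and Ekeland [1].

The only proof of this theorem known to us is the one in [2]. It bounds the multipliers by contradiction and extracts a subsequence along which primal points, multipliers and columns converge together. It then takes an iterated limit, first in the iteration and then in the column index. A second iterated limit handles the case without proximal term, and subdifferentials are used for the convex case.

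We replace these steps by one inequality. If $\alpha_k$, $y^k$ and $u^k$ are the value, the primal point and the multiplier given by the $k$-th master problem, and $\gamma\geq 0$ is the proximal parameter, then

$$\alpha_k\le L(x,u^k)+\frac\gamma2\|x-y^k\|^2+e_k\quad\forall x\in Q,\qquad\text{with } e_k\to0. \tag{1}$$

The error $e_k$ is explicit, and (1) holds along the whole sequence. Minimizing over $x$ when $\gamma=0$ gives the statements on duality, and restricting $x$ to $C$ gives the proximal bounds. The statements on $y^k$ need no limit of multipliers or columns.

The ingredients are classical. The observation that a bounded sequence cannot keep its distance from its own past underlies the cutting plane methods of Cheney and Goldstein [3] and Kelley [6]. Among recent uses, the closest to ours is the proof of [5, Theorem 3.1] for an exchange algorithm; see also [10, Theorem 3.1] and [11]. The bound on the multipliers is the usual consequence of Slater's condition (see [8]), and Lemma 2.1 is a form of the usual separation argument, which also appears in [2, Theorem 2.5]. Our contribution is the reduction of the whole theorem to (1).

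Section 2 contains the definitions and the separation lemma. The theorem is proved in Section 3, without using any result of [2] or any conic duality theorem. Section 4 lists three by-products, which the proof does not need.

## 2. Theoretical tools

### 2.1. Preliminaries

We write $a\preceq_K b$ when $b-a\in K$. Let $\mathcal P(Q)$ be the set of Borel probability measures on $Q$, let $\delta_x$ be the Dirac measure at $x$, and put $[h,\sigma]=\int_Q h\,d\sigma$. The relaxed problem of [2] is

$$(PR)\qquad v_{PR}=\inf\{[f,\sigma]\mid\sigma\in\mathcal P(Q),\ [F,\sigma]\preceq_K0\}.$$

We use three textbook facts.

- The set $\mathcal P(Q)$ is compact and metrizable for the weak\* topology, that is, the coarsest one making $\sigma\mapsto[h,\sigma]$ continuous for all continuous $h$.
- The convex hull of a compact subset of $\mathbb R^p$ is compact [9, Theorem 17.2].
- Two disjoint nonempty closed convex subsets of $\mathbb R^p$, one of them compact, are strongly separated by a hyperplane [9, Corollary 11.4.2].

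### 2.2. Duality

If $u\in K_*$ and $\sigma$ is feasible for $(PR)$, then $\theta(u)\le[L(\cdot,u),\sigma]\le[f,\sigma]$. Hence $v_D\le v_{PR}$. The next lemma will give the opposite inequality for the master problems.

**Lemma 2.1.** *Let $X\subset Q$ be nonempty and compact, and let $a\in\mathbb R$. Suppose that no finitely supported probability measure $\sigma$ on $X$ satisfies both $[f,\sigma]\le a$ and $[F,\sigma]\preceq_K0$. Then there is $u\in K_*$ with $L(x,u)>a$ for all $x\in X$.*

**Proof.** The convex hull of $\{(f(x)-a,F(x))\mid x\in X\}$ is compact and does not meet the closed convex cone $-(\mathbb R_+\times K)$. A linear form bounded above on this cone has supremum $0$ there. So strong separation gives $(s,w)\in\mathbb R_+\times K_*$ with

$$s\,(f(x)-a)+\langle w,F(x)\rangle>0\qquad\forall x\in X.$$

Since $X$ is compact, this remains true when $s$ is slightly increased. We may therefore assume $s>0$ and take $u=w/s$. $\square$

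### 2.3. The lack of convexity

From now on $Q$ is convex. Following [1], the lack of convexity of a continuous function $g:Q\to\mathbb R$ is

$$\rho(g)=\sup\Big\{g\Big(\sum_j\lambda_jx_j\Big)-\sum_j\lambda_jg(x_j)\Big\},$$

the supremum being taken over all finite convex combinations of points of $Q$. It is finite, and it is zero when $g$ is convex. The map $F$ is called $K$-convex if $F(\sum_j\lambda_jx_j)\preceq_K\sum_j\lambda_jF(x_j)$ for all such combinations.

The structural assumption of [2] is the following.

$(H)$ *We have $K=K_1\times\dots\times K_l$ and $F=(F_1,\dots,F_l)$, where each $K_i$ is a pointed closed convex cone with nonempty interior. For each $i$, either $K_i$ is a nonnegative orthant or $F_i$ is $K_i$-convex.*

Under $(H)$, the vector $\rho(F)\in\mathbb R^m$ is defined by applying $\rho$ to each component of $F$ in the orthant blocks, and by putting $0$ in the other blocks.

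Let $\sigma=\sum_j\lambda_j\delta_{x_j}$ be feasible for $(PR)$, and let $y=\sum_j\lambda_jx_j\in Q$. The definitions give at once

$$f(y)\le[f,\sigma]+\rho(f),\qquad F(y)\preceq_K\rho(F)\ \text{ under }(H),\qquad y\in C\ \text{ if $F$ is $K$-convex}. \tag{2}$$

## 3. Convergence of the proximal column generation method

In this section we assume Slater's condition: $-F(\tilde x)\in\operatorname{int}K$ for some $\tilde x\in Q$. Fix $r>0$ such that $K$ contains the closed ball with center $-F(\tilde x)$ and radius $r$, and set

$$R=\frac{f(\tilde x)-\min_Qf}{r}.$$

The algorithm of [2] is as follows.

**PECGM.** Choose $\gamma\ge0$ and numbers $\epsilon_k\ge0$ with $\epsilon_k\to0$. Put $x_1=\tilde x$. Given $x_1,\dots,x_k\in Q$, perform two steps.

*Step 1.* Find an optimal solution $(\lambda_1^k,\dots,\lambda_k^k)$ of the master problem

$$(P_k)\qquad\alpha_k=\min\Big\{\sum_{j=1}^k\lambda_jf(x_j)\ \Big|\ \sum_{j=1}^k\lambda_jF(x_j)\preceq_K0,\ \sum_{j=1}^k\lambda_j=1,\ \lambda_j\ge0\Big\},$$

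and an optimal solution $u^k$ of its dual

$$(D_k)\qquad\max\{\theta_k(u)\mid u\in K_*\},\qquad\theta_k(u)=\min_{1\le j\le k}L(x_j,u).$$

Put $y^k=\sum_j\lambda_j^kx_j$ and $\sigma_k=\sum_j\lambda_j^k\delta_{x_j}$.

*Step 2.* Find $x_{k+1}\in Q$ such that

$$L(x_{k+1},u^k)+\frac\gamma2\|x_{k+1}-y^k\|^2\le L(x,u^k)+\frac\gamma2\|x-y^k\|^2+\epsilon_k\qquad\forall x\in Q. \tag{3}$$

**Lemma 3.1.** *Both steps can be carried out. For every choice of $u^k$ we have $\theta_k(u^k)=\alpha_k$ and $\|u^k\|\le R$.*

**Proof.** The feasible set of $(P_k)$ is compact and contains $(1,0,\dots,0)$, so $(P_k)$ has a solution. For $u\in K_*$ we have $\theta_k(u)\le\sum_j\lambda^k_jL(x_j,u)\le\alpha_k$. Lemma 2.1, applied to $X=\{x_1,\dots,x_k\}$ and any $a<\alpha_k$, then shows that $\sup_{K_*}\theta_k=\alpha_k$.

For nonzero $u\in K_*$, the vector $-F(\tilde x)-ru/\|u\|$ lies in $K$, so its inner product with $u$ is nonnegative. Hence

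$$\theta_k(u)\le L(\tilde x,u)\le f(\tilde x)-r\|u\|\qquad\forall u\in K_*.$$

The continuous function $\theta_k$ therefore attains its supremum on $K_*$. Every maximizer satisfies $\min_Qf\le\alpha_k\le f(\tilde x)-r\|u^k\|$, whence $\|u^k\|\le R$. Step 2 is possible because $Q$ is compact. $\square$

We can now state [2, Theorem 3.3]. Its two assertions on convex data are gathered in part *iv)*.

**Theorem 3.2.** *Let $Q$ be compact and convex, let $f$ and $F$ be continuous, and assume Slater's condition. Consider any run of PECGM, and let $y_\infty$ be any limit point of $\{y^k\}$.*

*i) The sequence $\{x_k,y^k,u^k\}$ is bounded.*

*ii) Let $\gamma=0$. Then $\{\sigma_k\}$ has weak\* limit points, and all of them solve $(PR)$. All limit points of $\{u^k\}$ solve $(D)$. If $(H)$ holds, then*

$$y_\infty\in Q,\qquad F(y_\infty)\preceq_K\rho(F),\qquad f(y_\infty)\le v_D+\rho(f). \tag{4}$$

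*iii) Let $\gamma>0$ and assume $(H)$. Then $y_\infty\in Q$, $F(y_\infty)\preceq_K\rho(F)$, and*

$$f(y_\infty)\le f(x)+\frac\gamma2\|x-y_\infty\|^2+\rho(f)\qquad\forall x\in C. \tag{5}$$

*If moreover $F$ is $K$-convex, then, with $\nu(C)=\max_{x,z\in C}\|x-z\|^2$,*

$$y_\infty\in C,\qquad f(y_\infty)\le v_P+\frac\gamma2\nu(C)+\rho(f). \tag{6}$$

*iv) If $f$ is convex and $F$ is $K$-convex, then $y_\infty$ solves $(P)$, for every $\gamma\ge0$.*

**Proof.** We first prove (1). Let $c(x)=(f(x),F(x))$ be the column associated with $x$, so that $L(x,u)=\langle(1,u),c(x)\rangle$. Put

$$d_k=\min_{1\le j\le k}\|c(x_{k+1})-c(x_j)\|,\qquad e_k=\epsilon_k+(1+R)\,d_k.$$

If $d_k\ge\eta>0$ for infinitely many $k$, the corresponding columns $c(x_{k+1})$ are at mutual distances at least $\eta$. This is impossible in the bounded set $c(Q)$. Thus $d_k\to0$ and $e_k\to0$.

Take $j\le k$ attaining $d_k$. Lemma 3.1 and (3) give, for all $x\in Q$,

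$$\alpha_k\le L(x_j,u^k)\le L(x_{k+1},u^k)+(1+R)\,d_k\le L(x,u^k)+\frac\gamma2\|x-y^k\|^2+e_k.$$

This is (1).

Next, $\sigma_k$ is feasible for $(PR)$ and $[f,\sigma_k]=\alpha_k$. So (2) gives

$$f(y^k)\le\alpha_k+\rho(f). \tag{7}$$

Since $Q$, $K$ and $C$ are closed, (2) also gives every assertion $y_\infty\in Q$, $F(y_\infty)\preceq_K\rho(F)$ or $y_\infty\in C$ made in the theorem. We turn to the remaining ones.

*i)* The points $x_k$ and $y^k$ lie in $Q$, and $\|u^k\|\le R$.

*ii)* Minimizing (1) over $x\in Q$ yields

$$\alpha_k-e_k\le\theta(u^k)\le v_D\le v_{PR}\le[f,\sigma_k]=\alpha_k. \tag{8}$$

Hence $\theta(u^k)$ and $[f,\sigma_k]=\alpha_k$ both tend to $v_D=v_{PR}$. Now $\theta$ is continuous on the closed set $K_*$, and $[f,\cdot]$ is weak\* continuous on the feasible set of $(PR)$, which is weak\* compact. The claims on $\{u^k\}$ and $\{\sigma_k\}$ follow. Passing to the limit in (7) completes (4).

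*iii)* For $x\in C$ we have $L(x,u^k)\le f(x)$. So (7) and (1) give

$$f(y^k)\le f(x)+\frac\gamma2\|x-y^k\|^2+\rho(f)+e_k.$$

In the limit we obtain (5), in fact for every $\gamma\geq0$ and without $(H)$. Choosing for $x$ a solution of $(P)$ gives (6).

*iv)* Here $C$ is convex, $y_\infty\in C$ and $\rho(f)=0$. For $z\in C$ and $t\in(0,1]$, apply (5) at $x=(1-t)y_\infty+tz$. Using the convexity of $f$ and dividing by $t$, we get

$$f(y_\infty)\le f(z)+\frac{\gamma t}2\|z-y_\infty\|^2.$$

Let $t\to0$. $\square$

## 4. Consequences and comments

**Duality without Slater's condition.** Suppose only that $(PR)$ is feasible; $Q$ need not be convex. Let $v$ be the infimum in $(PR)$ over finitely supported measures. Lemma 2.1 with $X=Q$ and any real $a<v$ gives $v\le v_D$. Since $v_D\le v_{PR}\le v$, the three values are equal.

The value $v$ is the minimum of the first coordinate over the compact set $\{(\xi,\zeta)\in\operatorname{co}c(Q)\mid\zeta\preceq_K0\}$. By Carathéodory's theorem it is attained by a measure with at most $m+2$ atoms. If $Q$ is convex and $(H)$ holds, then by (2) the barycenter $x^*$ of this measure satisfies

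$$f(x^*)\le v_D+\rho(f),\qquad F(x^*)\preceq_K\rho(F).$$

This recovers the equality $v_D=v_{PR}$, the attainment and the duality gap bounds of [2, Section 2], without Rogosinski's lemma on moments.

**Dual convergence for $\gamma>0$ and convex data.** Under the assumptions of Theorem 3.2 *iv)*, the function $L(\cdot,u^k)$ is convex and $L(y^k,u^k)\le f(y^k)\le\alpha_k$. Apply (1) at $x=(1-t)y^k+tz$, where $z$ minimizes $L(\cdot,u^k)$ over $Q$. This gives

$$0\le\alpha_k-\theta(u^k)\le\frac{e_k}t+\frac{\gamma t}2(\operatorname{diam}Q)^2\qquad\forall t\in(0,1].$$

Letting $k\to\infty$ and then $t\to0$, we find $\alpha_k-\theta(u^k)\to0$. The argument following (8) now applies. So, for convex data, the conclusions of part *ii)* on $\{u^k\}$ and $\{\sigma_k\}$ hold for $\gamma>0$ as well.

**A rate for $\gamma=0$ and exact pricing.** Under the assumptions of Theorem 3.2, let $\gamma=0$ and $\epsilon_k=0$ for all $k$. Put $M=\max_Q\|c\|$ and $\eta=\min_{j\le k}d_j$, so that $\eta\le2M$. The sequence $\{\alpha_k\}$ is nonincreasing, so (8) gives $\alpha_k-v_D\le(1+R)\eta$.

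The open balls of radius $\eta/2$ around $c(x_1),\dots,c(x_{k+1})$ are disjoint and lie in a ball of radius $2M$ in $\mathbb R^{m+1}$. The standard comparison of volumes then yields

$$0\le\alpha_k-v_D\le4M(1+R)\,(k+1)^{-1/(m+1)}.$$
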